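# The Complexity of Fixing the Largest Time Window Violation in Vessel Speed Optimization

Claude

*Autonomous unpublished manuscript*

A well-known algorithm for vessel speed optimization recursively fixes the arrival time at the port with the largest time window violation. We ask how fast its decisions can be computed. For $n$ legs, with real data accessed through algebraic operations and comparisons, the worst-case answer is $\Theta(n\log n)$, although the optimal speeds can be found in linear time. In the same model, the lower bound holds for the output of the Douglas–Peucker algorithm, even on monotone chains. If the largest early and the largest late violation are fixed together, the algorithm remains exact for convex non-decreasing fuel costs, and all its decisions can be computed in $O(n)$ time.

**Keywords:** maritime transportation; scheduling; lower bounds; line simplification

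## 1. INTRODUCTION

A ship saves fuel by sailing as evenly as its appointments allow. A planner therefore wants to know both the best speeds and the appointments that force the speed to change. The recursive algorithm of Norstad et al. [11] gives both, since it builds a hierarchy of binding time windows. We determine the cost of computing this hierarchy.

An instance of the speed optimization problem (SOP) has nodes $0,\dots,n$, distances $d_i>0$ from $i$ to $i+1$, and time windows $[\underline t_i,\bar t_i]$. The windows at $0$ and $n$ are single points. The fuel cost $c(v)$ per distance unit is continuous, convex and non-decreasing. The problem is to

$$\text{minimize } \sum_{i=0}^{n-1}d_i\,c(v_i)\tag{1}$$

subject to

$$t_{i+1}-t_i=d_i/v_i,\quad 0<v_i\le\bar v\qquad i=0,\dots,n-1\tag{2}$$

$$\underline t_i\le t_i\le\bar t_i\qquad i=0,\dots,n.\tag{3}$$

We assume that the instance is feasible, and write $D_i=d_0+\dots+d_{i-1}$.

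A call $(s,e)$ of the algorithm receives fixed times $t_s$ and $t_e$. Sailing at constant speed gives the arrival times

$$g_i=t_s+(t_e-t_s)\frac{D_i-D_s}{D_e-D_s},$$

which we call the *chord*. The largest early and late violations are

$$E=\max_{s\le i\le e}(\underline t_i-g_i),\qquad L=\max_{s\le i\le e}(g_i-\bar t_i),$$

where the windows at $s$ and $e$ are taken to be $\{t_s\}$ and $\{t_e\}$. Thus $E,L\ge0$. We allow a tolerance $\varepsilon\ge0$; the original algorithm has $\varepsilon=0$. The first call is $(0,n)$.

**Algorithm 1** *FixLargest*$(s,e)$

1. If $\max\{E,L\}\le\varepsilon$, accept the chord and return.
2. Take the first node $p$ with violation $\max\{E,L\}$, and fix $t_p$ at the violated end of its window.
3. Call *FixLargest*$(s,p)$ and *FixLargest*$(p,e)$.

Hvattum et al. [9] proved that Algorithm 1 is exact for $\varepsilon=0$ and runs in $O(n^2)$ time. Its splitting rule has since been carried over to heterogeneous costs [6] and to nested resource allocation [15]. The SOP itself can be solved faster by other means. An $O(n\log n)$ bound is given in [14], and the optimal schedule is a taut string, which classical methods find in $O(n)$ time [3, 10].

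These methods do not produce the *trace* of Algorithm 1, by which we mean its recursion tree, with every call labeled by the nodes it fixes. Nor do they produce its output for $\varepsilon>0$. Can a better implementation do so in linear time? We show that it cannot, and that the obstacle is the comparison of $E$ with $L$. The following variant does not choose between them.

**Algorithm 2** *FixBoth*$(s,e)$

1. If $\max\{E,L\}\le\varepsilon$, accept the chord and return.
2. If $E>0$, take the first node $p$ attaining $E$ and fix $t_p=\underline t_p$.
3. If $L>0$, take the first node $q$ attaining $L$ and fix $t_q=\bar t_q$.
4. Call *FixBoth* on each of the two or three resulting subsequences.

Our lower bounds hold for algebraic computation trees, which allow arithmetic, square roots and comparisons on real data, but not rounding. Our upper bounds access the data only through arithmetic and comparisons, and use $O(\log n)$-bit words for indices.

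When all windows are single points, Algorithm 1 is essentially the line simplification method of Ramer [13] and Douglas and Peucker [4]. The closest earlier work is by Hershberger and Snoeyink, who implemented that method in $O(n\log n)$ time [7]. They later maintained the convex hulls of a simple chain under splits at extreme points in $O(n\log^*n)$ time, and raised the question of a practical linear-time solution [8].

Our results bear on this work in two ways. First, the $O(n\log^*n)$ bound is also announced in [8] for line simplification. Proposition 3 shows that, in the algebraic model, it cannot hold in the worst case for the standard Douglas–Peucker rule, and that the older bound is optimal. This does not contradict the bound for hull maintenance, because the hard calls examine an extreme point at which no split is made. Second, for monotone chains we reduce the cost of finding extreme points and splitting at them to $O(n)$. We make no claim about general simple chains or about practical speed.

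Section 2 contains an example. Section 3 proves the $\Omega(n\log n)$ bound for Algorithm 1, using an exponentially small tolerance, and an $\Omega(n\log\log n)$ bound for a tolerance of at least $1/n$ on legs of about unit duration. Section 4 proves that Algorithm 2 is exact, and computes the traces of Algorithms 1 and 2 in $O(n\log n)$ and $O(n)$ time, respectively.

## 2. EXAMPLE

Consider seven legs of equal length. The window at node $i$ is a single instant, $y_i$ minutes after the start of day $i$, and the tolerance is 5 minutes. Table 1 shows the *deviation* of each window, that is, its time minus $g_i$, in the four nontrivial calls of Algorithm 1. A positive deviation means that the ship is early. An asterisk marks the node that is fixed.

**TABLE 1.** Deviations in the calls of Algorithm 1.

| $i$ | $y_i$ | Call (0,7) | Call (1,7) | Call (2,7) | Call (2,6) |
|---|---|---|---|---|---|
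| 0 | −60 | 0 | | | |
| 1 | −120 | −60* | 0 | | |
| 2 | −5 | 55 | 105* | 0 | 0 |
| 3 | −2 | 58 | 98 | 14 | 3 |
| 4 | −1 | 59 | 89 | 26 | 4 |
| 5 | −2 | 58 | 78 | 36 | 3 |
| 6 | −5 | 55 | 65 | 44* | 0 |
| 7 | −60 | 0 | 0 | 0 | |

The first call is a close contest between nodes 1 and 4. To decide it, one must establish that none of the central nodes 3, 4 and 5 has a deviation above 60. Node 1 wins. The next two calls remove one node from each end, and the central nodes are left untouched. In a longer instance the contest can now be repeated on a smaller scale and with a different slope. Section 3 shows that these repeated contests are expensive.

Algorithm 2 fixes both 1 and 4 in its first call, and then fixes 2 and 6. Every search that finds a violation is followed by a split at that node, unless the call returns. Section 4 uses the splits to pay for the searches.

## 3. ANALYSIS OF ALGORITHM 1

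We use unit distances and single-point windows. The violation at a node is then the absolute value of its deviation. Adding an affine function of $i$ to all windows changes no deviation.

Let $m\ge2$ and put

$$M=4m+2,\quad \rho=\frac1{16M},\quad w_k=\rho^{k+1},\quad \eta=\rho w_m,\quad \delta=\frac{\eta}{M^2},\quad \varepsilon=2w_m.$$

For $k=0,\dots,m$, let $s_k=2k$ and $e_k=M-k$. The nodes strictly between $s_m$ and $e_m$ are called *central*. They are $\kappa+j$ for $j=0,\dots,m$, where $\kappa=2m+1$.

Given $u=(u_0,\dots,u_{m-1})\in[0,m]^m$, define the affine functions $T_m=0$ and

$$T_k(x)=\delta\left(u_k^2-2u_k(x-\kappa)-\tfrac1{16}\right)\qquad k=0,\dots,m-1.$$

The instance $P(u)$ has nodes $0,\dots,M$ and windows $\{i+y_i\}$, where

$$\begin{aligned}
y_i&=T_k(i)-w_k &&\text{for } i\in\{s_k,e_k\},\ 0\le k\le m,\\
y_i&=T_k(i)-2w_k &&\text{for } i=s_k+1,\ 0\le k<m,\\
y_{\kappa+j}&=-\delta j^2 &&\text{for } 0\le j\le m.
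\end{aligned}$$

We have $|T_k|\le\eta$ on $[0,M]$, and $|y_i|\le\eta$ at central nodes. Hence, for $k<m$,

$$|y_i|\le2w_{k+1}+\eta\le3\rho w_k\qquad s_{k+1}\le i\le e_{k+1}.\tag{4}$$

Moreover,

$$y_{\kappa+j}-T_k(\kappa+j)=\delta\left(\tfrac1{16}-(u_k-j)^2\right).\tag{5}$$

**Proposition 1.** *Run Algorithm 1 on $P(u)$ with tolerance $\varepsilon$ and any tie-breaking rule. If every $u_k$ is at distance more than $1/4$ from the integers, no central node is fixed. If some $u_k$ is at distance less than $1/4$ from an integer, a central node is fixed.*

**Proof.** Subtract $i$ from all times, and follow the algorithm from a call $(s_k,e_k)$ with $k<m$.

The chord of this call is $T_k-w_k$, so node $s_k+1$ has deviation $-w_k$. A non-central node $i$ in $[s_{k+1},e_{k+1}]$ satisfies

$$-4\rho w_k\le y_i-T_k(i)\le-w_m+2\eta<0,$$

so its deviation lies in $(0,w_k)$. By (5), the central node $\kappa+j$ has the positive deviation $w_k+\delta(\frac1{16}-(u_k-j)^2)$. Therefore the call fixes $s_k+1$ if the distance from $u_k$ to the integers exceeds $1/4$. It fixes a central node if that distance is below $1/4$, and does one or the other in case of equality.

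Suppose that $s_k+1$ is fixed, and consider the call $(s_k+1,e_k)$. Let $f$ be affine with $f(s_k+1)=2w_k$ and $f(e_k)=w_k$. The chord is within $\eta$ of $-f$. By (4), the deviation of each interior node $i$ is within $4\rho w_k$ of $f(i)$. Since $f\ge w_k$, and $f$ decreases by at least $w_k/M=16\rho w_k$ from one node to the next, the first interior node $s_{k+1}$ is fixed.

Next consider the call $(s_{k+1},e_k)$. Now let $f$ be affine with $f(s_{k+1})=0$ and $f(e_k)=w_k$. The chord is within $3\rho w_k$ of $-f$, so each interior deviation is within $6\rho w_k$ of $f(i)$. Since $f$ increases by at least $16\rho w_k$ per node, these deviations are positive and increasing. The last interior node $e_{k+1}$ is fixed.

In all three calls the largest violation is at least $w_k/2>2\varepsilon$, so none of them returns early. Apart from calls without interior nodes, only $(s_{k+1},e_{k+1})$ remains, and the argument repeats. If the call $(s_m,e_m)$ is reached, its chord is $-w_m$ and its interior deviations lie in $[w_m-\eta,w_m]$. It returns without fixing a node. ∎

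We use the following theorem of Ben-Or [1]. An algebraic computation tree that decides membership in a set $W\subseteq\mathbb R^N$ with $C$ connected components has height $\Omega(\log C)-O(N)$.

**Proposition 2.** *Let $r\ge1$, let $m$ exceed a sufficiently large absolute constant, and let $n=r(4m+2)$. With the tolerance $\varepsilon$ defined above, an algebraic computation tree needs height $\Omega(n\log m)$ to compute either the nodes fixed by Algorithm 1 or the schedule it returns. The same bound holds for the trace with tolerance zero.*

*In particular, the worst-case bound is $\Omega(n\log n)$. For infinitely many $n$, a bound of $\Omega(n\log\log n)$ holds with $\varepsilon\ge1/n$, unit distances, and leg durations between $7/8$ and $9/8$.*

**Proof.** Take $r$ instances $P(u^1),\dots,P(u^r)$. Replace the windows of each by their deviations in its first call. By the proof of Proposition 1, these deviations have absolute value at most $2\rho$, and they vanish at both ends. Concatenate them into a sequence $z_0,\dots,z_n$.

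Let $Z$ be $0$ at even multiples of $M$, $1$ at odd multiples of $M$, and affine in between. Give node $i$ the window $\{i+Z(i)+z_i\}$. Each leg has a duration within $1/M+4\rho\le1/8$ of $1$, so the instance is feasible for $\bar v\ge8/7$.

Consider a call whose ends are multiples of $M$ at least $2M$ apart. Its chord has a slope within $1/(3M)$ of $1$. On each copy, $i+Z(i)-g_i$ is therefore affine, with a slope of absolute value at least $2/(3M)>10\rho$. Its absolute value at an interior node of the copy is at least $10\rho$ below its larger absolute value at the two ends. As $|z_i|\le2\rho$, the largest violation occurs at a multiple of $M$, and it exceeds $10\rho>2\varepsilon$. Thus all multiples of $M$ are fixed first. After that, each copy is processed as in Proposition 1.

Let $W$ be the set of $(u^1,\dots,u^r)\in[0,m]^{rm}$ for which no central node of any copy is fixed. By Proposition 1, $W$ contains the $m^{rm}$ points whose coordinates all belong to $\{\frac12,\frac32,\dots,m-\frac12\}$, and it contains no point with an integer coordinate. These $m^{rm}$ points therefore lie in different components of $W$.

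The instance is built with $O(n)$ operations. Membership in $W$ can then be decided with $O(n)$ further operations from any of the three outputs:

- From the list of fixed nodes, this is immediate.
- The returned schedule meets the window of a central node exactly if that node is fixed, and it misses all central windows when no central node is fixed.
- The trace for tolerance $\varepsilon$ is obtained from the trace for tolerance zero by cutting it at the calls whose violation is at most $\varepsilon$.

Ben-Or's theorem gives the bound $\Omega(rm\log m)-O(n)=\Omega(n\log m)$.

Taking $r=1$ gives $\Omega(n\log n)$. Taking $r=\lceil1/\varepsilon\rceil$ gives $\varepsilon\ge1/n$ and $\log n=O(m\log m)$, so that $\log m=\Omega(\log\log n)$. ∎

The Douglas–Peucker algorithm finds the vertex of a chain that is farthest, in Euclidean distance, from the segment joining its ends. If this distance exceeds the tolerance, it keeps that vertex and recurses on both parts.

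**Proposition 3.** *Computing the set of vertices kept by the Douglas–Peucker algorithm requires algebraic computation trees of height $\Omega(n\log n)$, even for chains that increase in both coordinates. This holds for any tie-breaking rule, and whether distances are measured to the segment or to its supporting line.*

**Proof.** Use the chain whose $i$th vertex is $(i,\,i+Z(i)+z_i)$. Both coordinates increase, so the perpendicular from an interior vertex to a chord lands on the segment, and the two notions of distance agree. All chords have slope at most $9/8$. Within one call, the distance is therefore the violation multiplied by a common factor between $1/2$ and $1$, and the same vertices are farthest. Every stopping decision in the preceding proofs concerned a violation that was either at most $\varepsilon$ or greater than $2\varepsilon$. These decisions are unchanged, and the proof of Proposition 2 applies. ∎

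## 4. ANALYSIS OF ALGORITHM 2

Let $t^*$ be the schedule satisfying (3) for which the polygonal line through the points $(D_i,t_i^*)$ is shortest. It is unique by strict convexity. The line is a shortest path through a sequence of trapezoids, so the funnel algorithm [10] computes $t^*$ in $O(n)$ time. The next statement is a version of Propositions 2 and 3 of [9] that treats the two kinds of violation separately.

**Proposition 4.** *In a call with $t_s=t_s^*$ and $t_e=t_e^*$, we have $E=\max_{s\le i\le e}(t_i^*-g_i)$. If $E>0$, the first node $p$ attaining $E$ is the first maximizer of $t_i^*-g_i$, and $t_p^*=\underline t_p$. The symmetric statements hold for $L$, $g_i-t_i^*$ and $\bar t_p$.*

**Proof.** Let $E^*=\max_i(t_i^*-g_i)$. By (3), $0\le E\le E^*$. Suppose that $E^*>0$, and let $p$ be the first maximizer. Then $s<p<e$, and the polygonal line has a strictly concave corner at $p$. A small decrease of $t_p^*$ would shorten the line, so $t_p^*=\underline t_p$. Hence $E=E^*$, and $p$ attains $E$. Every node attaining $E$ also maximizes $t_i^*-g_i$, so none precedes $p$. The proof for $L$ is symmetric. ∎

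**Proposition 5.** *Both algorithms fix nodes only at their times in $t^*$. For $\varepsilon=0$, Algorithm 2 is exact.*

**Proof.** The first claim follows from Proposition 4 by induction. If $E=L=0$, the same proposition shows that the chord equals $t^*$ on $s,\dots,e$. For $\varepsilon=0$ both algorithms therefore return $t^*$, which is optimal because Algorithm 1 is exact [9, Proposition 4]. ∎

Computing a trace thus reduces to finding extreme points on subchains of a known chain. The data structure for this uses the common tangents of Overmars and van Leeuwen [12]. Pieces that grow in size away from the ends of a chain are also used in the deque hulls of [2]. Our additional step is to maintain a nested family of hulls, each at its own resolution, in such a way that a piece which appears on one of them never disappears from it.

Let $(x_j,y_j)$, $0\le j<n$, be points with increasing $x_j$. For a nonempty set $S$ of indices, put

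$$h_S(\theta)=\max_{j\in S}(y_j-\theta x_j),$$

and call the indices attaining this value the *maximizers* of $S$ at $\theta$. If $\theta<\theta'$, no maximizer at $\theta'$ lies to the right of a maximizer at $\theta$. If $X$ lies to the left of $Y$, written $X<Y$, then $h_X-h_Y$ is strictly increasing and has a unique zero $\sigma(X,Y)$.

A *block* of *rank* $a$ is an index interval $[b2^a,(b+1)2^a)$ contained in $[0,n)$. There are at most $n/2^a$ of them.

**Proposition 6.** *After $O(n)$ preprocessing, $\sigma(X,Y)$ can be computed in $O((a+1)^2)$ time for any blocks $X<Y$ of rank at most $a$.*

**Proof.** For each block $X$ with halves $X'<X''$, store $\alpha=\sigma(X',X'')$. Then $h_X=h_{X'}$ on $[\alpha,\infty)$ and $h_X=h_{X''}$ on $(-\infty,\alpha]$. Hence $h_X$ can be evaluated in $O(a+1)$ time by descent.

The sign of $h_X(\alpha)-h_Y(\alpha)$ tells on which side of $\alpha$ the value $\sigma(X,Y)$ lies. We can then replace $X$ by one of its halves without changing $\sigma(X,Y)$. The same can be done with $Y$. After at most $2a$ replacements both blocks are single points, and $\sigma$ is the slope between them. Computing the stored values in order of rank takes time $O(\sum_a(a+1)^2n/2^a)=O(n)$. ∎

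A block $X$ contained in an interval $S$ is *visible* in $S$ if, for some $\theta$, all maximizers of $S$ lie in $X$. The set of such $\theta$ is the *range* of $X$ in $S$.

**Proposition 7.** *Let $S'\subseteq S$ be intervals.*

*(a) A block contained in $S'$ and visible in $S$ is visible in $S'$.*

*(b) Let $X<Y<Z$ be blocks contained in $S'$. If $X$ and $Z$ are visible in $S$, and $Y$ is visible in $S'$, then $Y$ is visible in $S$.*

*(c) Let $S$ be a union of blocks of one rank, of which $Y_1<\dots<Y_k$ are visible. Then $Y_1$ and $Y_k$ are the first and last blocks of $S$. The range of $Y_j$ is the open interval $(\sigma(Y_j,Y_{j+1}),\sigma(Y_{j-1},Y_j))$, where a missing end is infinite.*

**Proof.** Part (a) is immediate.

For (b), choose $\theta_X$ and $\theta_Z$ in the ranges of $X$ and $Z$ in $S$, and $\theta_Y$ in the range of $Y$ in $S'$. Monotonicity of the maximizers of $S'$ gives $\theta_Z<\theta_Y<\theta_X$. Monotonicity in $S$ then places all maximizers of $S$ at $\theta_Y$ inside $S'$, and hence inside $Y$.

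For (c), the first and last points are the unique maximizers for large positive and large negative $\theta$, respectively. The ranges are disjoint open intervals, in decreasing order. They cover all but finitely many $\theta$, since the maximizer is unique outside a finite set. By continuity, $h_{Y_j}=h_{Y_{j+1}}$ at the common end of two consecutive ranges. ∎

We maintain a partition of $[0,n)$ into intervals, initially with one part. A *split* replaces a part $I=[s,e)$ by $[s,p)$ and $[p,e)$, where $s<p<e$. A *query* gives a part and a slope $\theta$, and asks for the first maximizer. Let $J(I,p)$ be the largest rank of a block that contains $p$ and is contained in $I$.

**Proposition 8.** *Any on-line sequence of splits and queries can be executed in total time $O(n)$, plus*

- *$O((J(I,p)+1)^3)$ for each split of $I$ at $p$;*
- *$O(1)$ for each query whose answer is the first index of its part;*
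- *$O(J(I,p)+1)$ for each other query on $I$ with answer $p$.*

**Proof.** *Layers.* Write $\lceil s\rceil_a$ and $\lfloor e\rfloor_a$ for rounding up and down to a multiple of $2^a$. The layers of $I=[s,e)$ are the possibly empty intervals

$$I^{2a}=[\lceil s\rceil_a,\lfloor e\rfloor_a),\qquad I^{2a+1}=[\lceil s\rceil_{a+1},\lfloor e\rfloor_a).$$

An *$\ell$-block* is a block of rank $\lfloor\ell/2\rfloor$. Each $I^\ell$ is a union of $\ell$-blocks, and $I=I^0\supseteq I^1\supseteq\cdots$. The difference $I^\ell\setminus I^{\ell+1}$ is empty or a single $\ell$-block. This block is at the left end for even $\ell$ and at the right end for odd $\ell$. Also, $K\subseteq I$ implies $K^\ell\subseteq I^\ell$.

For each $\ell$ we keep a set of marked $\ell$-blocks, subject to the following invariant.

> For every part $I$, an $\ell$-block in $I^\ell$ is marked if and only if it is visible in $I^\ell$.

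Marks are never removed. Marking a block, and finding the nearest mark to the left or right of a position, take constant amortized time by a standard device (compare [5]). Store groups of $\lceil\frac12\log_2n\rceil$ consecutive blocks as bit masks, and search within a group by table lookup. Let each group without marks point to a record holding the two ends of its maximal run of such groups. When a run is cut, redirect the pointers of its shorter side. Each group is redirected $O(\log n)$ times, so the overhead over all $\ell$ is $O(n)$.

*Neighbors.* Suppose that the invariant holds for a part $K$ in layer $\ell+1$, and put $C=K^{\ell+1}$. Among the $\ell$-blocks visible in $C$, the left and right neighbors of a given one can be found in $O((\ell+1)^2)$ time.

For even $\ell$, these blocks are the marks of layer $\ell+1$ in $C$. For odd $\ell$, they are halves of those marks. Given a marked block $Y$ with halves $Y'<Y''$, compute its range $(\alpha,\beta)$ from the adjacent marks in $C$, using Propositions 6 and 7(c). Then $Y'$ is visible exactly when $\sigma(Y',Y'')<\beta$, and $Y''$ is visible exactly when $\sigma(Y',Y'')>\alpha$. At least one half is visible, so only a constant number of marks need be examined.

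*Repairing a layer.* Let $K$ be a part just created by splitting $I$, and suppose that layer $\ell+1$ of $K$ is correct. The marked $\ell$-blocks in $K^\ell$ are those that were visible in $I^\ell$. By Proposition 7(a) and (b), they are visible in $K^\ell$ and consecutive among its visible blocks. We add the missing marks as follows. We describe even $\ell$; odd $\ell$ is the mirror image.

Let $X=K^\ell\setminus C$, and mark $X$ if it is nonempty. If $C$ is empty, we are done. Otherwise let $Y_1<\dots<Y_k$ be the $\ell$-blocks visible in $C$. By Proposition 7(a), every visible block of $K^\ell$ other than $X$ is among them. If $X$ is empty, all of them are visible. If not, $Y_k$ is visible, and by Proposition 7(c) a block $Y_j$ with $j<k$ is visible in $K^\ell$ exactly when

$$\sigma(X,Y_j)>\sigma(Y_j,Y_{j+1}).\tag{6}$$

The visible $Y_j$ form a suffix of the list, because $h_C(\theta)>h_X(\theta)$ remains true when $\theta$ decreases.

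Start at $Y_k$ and walk to the left through neighbors, marking blocks, until a block is not visible or the list ends. On first meeting an old mark, jump to the leftmost mark in $C$ and continue from its left neighbor. The old marks are consecutive, so the jump misses nothing. All but a constant number of steps create a new mark. A repair that creates $\nu$ marks therefore takes $O((\nu+1)(\ell+1)^2)$ time.

Each $\ell$-block is marked at most once in layer $\ell$. Over the whole execution, the terms involving $\nu$ sum to

$$O\Big(\sum_{\ell\ge0}(\ell+1)^2\,n/2^{\lfloor\ell/2\rfloor}\Big)=O(n).$$

To initialize, repair all $O(\log n)$ layers of $[0,n)$ in decreasing order, starting with no marks. The additional cost is $O(\log^3n)$.

*Splits.* Let $J=J(I,p)$. The aligned interval of length $2^{J+1}$ containing $p$ extends beyond $I$ on at least one side. If it starts before $s$, then $\lceil s\rceil_a=\lceil p\rceil_a$ for all $a>J$, and $p-s<2^{J+1}$. If it ends after $e$, then $\lfloor p\rfloor_a=\lfloor e\rfloor_a$ for all $a>J$, and $e-p<2^{J+1}$. In either case,

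$$\min\{p-s,\,e-p\}<2^{J+1}.\tag{7}$$

Furthermore, for every $\ell\ge2J+2$, one new part has layer $I^\ell$ and the other has an empty layer. These layers need no repair. We repair layers $2J+1,\dots,0$ of both new parts, in this order. Apart from the new marks, which have already been counted, this takes $O((J+1)^3)$ time.

*Queries.* The marks of layer $0$ in $I$ are the vertices of its upper convex hull, including $s$ and $e-1$. For $s\le j<e-1$, the first maximizer $p$ satisfies $p\le j$ exactly when the hull edge from the last mark at or before $j$ to the first mark after $j$ has slope at most $\theta$. This test takes constant amortized time, and at most one test decides whether $p=s$.

If $p>s$, apply the test at distances $1,2,4,\dots$ from both ends alternately, and finish with a binary search. This uses $O(1+\log\min\{p-s,e-p\})$ tests, which is $O(J(I,p)+1)$ by (7). ∎

**Proposition 9.** *For every $\varepsilon\ge0$, the trace and output of Algorithm 2 can be computed in $O(n)$ time. Those of Algorithm 1 can be computed in $O(n\log n)$ time, which is optimal in the worst case for algebraic computation trees.*

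**Proof.** It suffices to find the trace for $\varepsilon=0$. It can then be cut at any tolerance, and the accepted chords evaluated, in $O(n)$ time.

Compute $t^*$. Build the structure of Proposition 8 twice, for the points $(D_j,t_j^*)$ and $(D_j,-t_j^*)$, $0\le j<n$. Represent a call $(s,e)$ by the part $I=[s,e)$ in both structures. If its chord has slope $\theta$, query the first structure with $\theta$ and the second with $-\theta$.

The value $t_j^*-\theta D_j$ is the same at $s$ and $e$, so omitting $e$ is harmless. By Proposition 4, the first answer is $s$ if $E=0$, and otherwise it is the first node attaining $E$. The second answer gives the same information for $L$. Either algorithm can now make its decision, and we split both structures at each node it fixes. There are $O(n)$ calls.

For each fixed node $p$, charge $O((J(I,p)+1)^3)$ to the block of rank $J(I,p)$ that contains $p$. This pays for the query that found $p$ and for the splits at $p$. If two nodes are fixed, the second split takes place in a subinterval of $I$, where $J$ can only be smaller.

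A block is charged by at most two calls. Indeed, a split at any index of the block other than its first cuts the block, which is then never again contained in a part. A split at its first index can occur only once. The charges therefore sum to

$$O\Big(\sum_{a\ge0}(a+1)^3\,n/2^a\Big)=O(n).$$

In Algorithm 2, each query either returns $s$, at constant cost, or returns a node that is fixed. All work has thus been paid for. In Algorithm 1, each call may make one further query whose answer is discarded, at a cost of $O(\log n)$. The total is $O(n\log n)$, and Proposition 2 gives the matching lower bound. ∎
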